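# Runge Kutta Optimizers of Every Order with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how fast an explicit Runge-Kutta discretization of the gradient flow can minimize smooth strongly convex functions. With order $p$, $s\ge Cp^3$ stages and condition number $\kappa\ge2$, the best worst-case exponent per step is $\Theta(\min\{s^2/(p\kappa),\,s/\sqrt\kappa\})$. The rate is attained by schemes that decrease the objective at every step and need only a Lipschitz gradient. When there are many stages we also find the exact leading constant.

## 1 Introduction

Gradient Descent is Euler's method for the gradient flow $\dot x=-\nabla f(x)$, and every other integrator of this equation is a candidate optimizer. An integrator is judged by its order of accuracy, and an optimizer by its rate of convergence. This paper measures how much rate must be given up in exchange for order.

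Su, Boyd and Candès [3] modelled Nesterov's method by a differential equation, and Scieur et al. [2] interpreted it as a multi-step integrator. Singhal [1] studied the two-stage Runge-Kutta methods of Ralston and Heun. For $\beta$-smooth, $\alpha$-strongly convex $f$, that paper states rates of the form $\exp(-ck/\kappa)$ after $k$ steps, where $\kappa=\beta/\alpha$.

Eftekhari et al. [4] obtained the accelerated dependence $\sqrt\kappa$ with a Runge-Kutta-Chebyshev method of order one. Their proofs cover quadratics and small perturbations of quadratics. Almuslimani, Vilmart and Zygalakis [5] implement implicit methods of any order by explicit stabilized iterations, with cost bounds for linear problems. For general convex functions, the contractivity criterion studied by Sanz-Serna and Zygalakis [6] never certifies a step size above $2s/\beta$ for $s$ explicit stages. Zhang, Sra and Jadbabaie [7] apply a method of order $p$ to the heavy-ball equation instead. Assuming bounded higher derivatives, they obtain the dependence $\kappa^{1/2+1/(p+1)}$ in a neighborhood of the minimizer. Finally, a block of iterations of a momentum method such as ITEM [8] is itself a Runge-Kutta step, but in general only of order one.

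We show that on the whole class of smooth strongly convex functions, the best rate with order $p$ and $s\ge Cp^3$ stages is

$$\exp\Big(-k\cdot\Theta\Big(\min\Big\{\frac{s^2}{p\kappa},\ \frac{s}{\sqrt\kappa}\Big\}\Big)\Big).$$

In this range, full acceleration is therefore possible exactly when $s\gtrsim p\sqrt\kappa$. The main result is the construction in Theorem 1, which gives a single scheme of order $p$ that works for all step sizes up to $cs^2/(p\beta)$. The matching limitation, Proposition 1, comes from classical polynomial inequalities. Theorem 2 treats convex functions, and Theorem 3 gives the exact constant for many stages.

Several ingredients come from earlier work. The inner iteration is Nesterov's method with a friction parameter, and the energy in Lemma 1(b) is adapted from [3]. Large friction was used for strongly convex problems in [10], and averages of momentum trajectories in [13]. Kindermann [11] expressed Nesterov's residuals through Gegenbauer polynomials, and (9) is the classical expansion of a power in those polynomials. Truncating such probabilistic expansions is a known way to approximate exponentials [12].

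## 2 Gradient Flow

Let $f:\mathbb R^d\to\mathbb R$ be $\beta$-smooth and $\alpha$-strongly convex, with minimizer $x^*$. The gradient flow is

$$\dot x=g(x),\qquad g=-\nabla f. \tag{1}$$

It reduces $f-f(x^*)$ by at least the factor $e^{-2\alpha t}$ in time $t$. For a discretization with constant step size $\eta$, we ask as in [1] for a bound

$$f(x_k)-f(x^*)\le\frac\beta2e^{-\gamma k}\|x_0-x^*\|^2\qquad\text{for all } d,\ f,\ x_0,\ k. \tag{2}$$

Let $\Gamma(s,p,\kappa)$ be the supremum of the exponents $\gamma$ in (2), over all step sizes and all explicit Runge-Kutta methods with at most $s$ stages and order at least $p$.

## 3 Integration Schemes

A *method* will always be an explicit Runge-Kutta map

$$\Phi(x)=x+\eta\sum_{i=1}^sb_ik_i,\qquad k_i=g\Big(x+\eta\sum_{j<i}a_{ij}k_j\Big).$$

Building blocks need not satisfy $\sum b_i=1$. Compositions and affine combinations of methods are again methods.

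The *size* of a method is the largest of the sums $\sum_i|b_i|$ and $\sum_j|a_{ij}|$. It is subadditive under composition. A bound on the size bounds every elementary weight, and hence the error constants, independently of $s$.

Write $\Phi\equiv\Phi'$ if $\Phi(x)-\Phi'(x)=O(\eta^{p+1})$ for every smooth vector field $g$. A method has *order $p$* if $\Phi\equiv\varphi$, where $\varphi$ is the exact flow over time $\eta$. We use three standard facts.

**Trees** [14, Section II.2]. The expansion of $\Phi(x)-x$ in $\eta$ is a linear combination of terms $\eta^{|\tau|}F_\tau(x)$ indexed by rooted trees, with coefficients independent of $g$. The elementary differential $F_\tau$ has one factor $g(x)$ for each leaf and a derivative of $g$ for each other vertex. The trees with one leaf give $g'(x)^{m-1}g(x)$, and only these survive when $g$ is linear.

**Extrapolation** [14, Section II.9]. For $n=1,\dots,p$, take $n$ Euler steps of length $\eta/n$. A fixed affine combination $\Psi$ of the results has order $p$. It uses at most $p^2$ stages.

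**Iterates.** The linear operator $\Delta\psi=\psi\circ\Phi-\psi$ raises the order of vanishing in $\eta$ by one. The binomial series therefore gives

$$\Phi^n\equiv\sum_{i=0}^p\binom ni\Delta^i\,\mathrm{id}\qquad(n\in\mathbb Z), \tag{3}$$

where negative powers are local inverses. The right side is an affine combination of $\Phi^0,\dots,\Phi^p$, and is a polynomial in $n$ of degree at most $p$.

### Quadratic

On $f(x)=\lambda x^2/2$, a method multiplies $x$ by $R(\eta\lambda)$, where the *stability polynomial* $R$ has degree at most $s$. Order $p$ implies $R(z)=e^{-z}+O(z^{p+1})$.

Theorems 1 and 3 of [1] assert (2) with $\gamma=2\alpha\eta$. That constant cannot hold, because both methods there have $R(z)=1-z+z^2/2>e^{-z}$ for $z>0$. The magnitude $1/\kappa$ is attainable. Heun's step is the average of $x$ and the result of two gradient steps, so for $\eta=2/(\alpha+\beta)$ it contracts distances by $(\kappa^2+1)/(\kappa+1)^2$.

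**Proposition 1.** *For $\kappa\ge2$,*

$$\Gamma(s,p,\kappa)\le\min\Big\{\frac{192s^2}{p\kappa},\ \frac{6s}{\sqrt\kappa}\Big\}.$$

*Proof.* Put $m=\alpha\eta$, $t=s/\sqrt\kappa$ and $\rho=\max_{[m,\kappa m]}|R|$. Applying (2) to quadratics gives $e^{-\gamma}\ge\rho^2$, so we may assume $\rho\le1$. Bernstein's growth inequality states that $|R(z)|\le\rho e^{s\xi}$ for complex $z$, where $\xi\ge0$ and

$$\cosh\xi=\frac{|z-m|+|z-\kappa m|}{(\kappa-1)m}\le1+\frac{4(1+|z|/m)}{\kappa}.$$

Hence

$$|R(z)|\le\rho\exp\big(t\sqrt{8(1+|z|/m)}\big). \tag{4}$$

At $z=0$ this gives $\rho\ge e^{-3t}$. That proves the second bound, and also the first when $t>p/30$.

Suppose $t\le p/30$, and let $\theta=16t^2/p^2\le e^{-4}$. Cauchy's estimate shows $\max_{|z|=ep}|R|\ge(ep)^p/p!\ge e^p$. By (4), $2\le\theta(1+ep/m)$, so $m\le ep\theta\le p$.

On the circle $|z|=m/\theta\le ep$, inequality (4) gives $|R|\le e^p$. The Schwarz lemma applied to $R(z)-e^{-z}$ yields

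$$|R(m)-e^{-m}|\le2e^{ep}\theta^{p+1}\le2\theta e^{-p}\le2\theta e^{-m}.$$

Thus $\rho\ge(1-2\theta)e^{-m}\ge e^{-6p\theta}=e^{-96t^2/p}$. □

## 4 RKp Nesterov

Fix an integer $r\ge5p$ and a real number $L\ge A^2r$, where $A$ is the absolute constant of Lemma 3. Put

$$\sigma=\sqrt{rL},\qquad\delta_j=\frac r{j+r}.$$

Then $Ar\le\sigma\le L/A$. Constants in $O_r(\cdot)$ depend on $r$ alone. Starting from $u_{-1}=u_0=x$, define

$$v_j=u_j-u_{j-1},\qquad\hat u_j=u_j+(1-\delta_j)v_j,\qquad u_{j+1}=\hat u_j+\frac\eta{2L}g(\hat u_j). \tag{5}$$

The map $x\mapsto u_j$ is a method with $j$ stages. The coefficients of $v_j$ are nonnegative and sum to at most $j/(2L)$, so this method has size at most $j^2/L$.

The RKp-Nesterov scheme is

$$x_{k+1}=B(B(Z(x_k))),\qquad B(x)=\sum_{\sigma/A\le j\le A\sigma}w_ju_j. \tag{6}$$

The probability weights $w_j$, constructed in Lemma 3, give $B^2$ order $p$ on linear equations. The corrector $Z$, constructed in Lemma 4, supplies the remaining order conditions while moving the point only slightly. The first $B$ absorbs this displacement, and the second contracts.

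### 4.1 Strongly Convex

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $p\ge1$, $r\ge5p$ and $s\ge C(p^3+r)$, and set $L=s^2/(36A^2r)$. Then (6) is an explicit Runge-Kutta method of order $p$, with at most $s$ stages and size $O_r(1)$. For every $\beta$-smooth, $\alpha$-strongly convex $f$ and every $0<\eta\le cs^2/(r\beta)$,*

$$f(x_k)-f(x^*)\le\exp\big(-ck\min\{\alpha\eta,r\}\big)\big(f(x_0)-f(x^*)\big).$$

The coefficients of the method depend only on $p$, $r$ and $s$.

**Corollary 1.** *There are absolute constants $c',C'>0$ such that, for all $p\ge1$, $s\ge C'p^3$ and $\kappa\ge2$,*

$$c'\min\Big\{\frac{s^2}{p\kappa},\frac s{\sqrt\kappa}\Big\}\le\Gamma(s,p,\kappa)\le192\min\Big\{\frac{s^2}{p\kappa},\frac s{\sqrt\kappa}\Big\}.$$

The proof uses four lemmas. In the estimates, $H$ is any convex $1$-smooth function and the methods are run with $\eta g=-2L\nabla H$. We do not assume that $H$ has a minimizer unless we say so.

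**Lemma 1.** *For $j\ge1$ and every point $y$, the following hold.*

*(a) $H(u_j)\le H(x)$.*

*(b) $H(u_j)\le H(y)+\dfrac{r^2}{j^2}\|x-y\|^2$ and $\|u_j-y\|\le r\|x-y\|+(j+r)^2\|\nabla H(y)\|$.*

*(c) If $H$ is $\nu$-strongly convex, $\min H=0$ and $0<\nu\le\delta_j^2/4$, then $H(u_j)\le e^{-\nu j^2/(4r)}H(x)$.*

*Proof.* (Lemma 1) The descent inequality and convexity at $\hat u_j$ give, for every $w$,

$$H(u_{j+1})+\tfrac12\|u_{j+1}-w\|^2\le H(w)+\tfrac12\|\hat u_j-w\|^2. \tag{7}$$

(a) Taking $w=u_j$ shows that $H(u_j)+\frac12\|v_j\|^2$ is nonincreasing.

(b) Normalize so that $y=0$ and $H(0)=0$, and put $n_j=(j+r-1)(j+r)$. Take $w=(1-\frac2{j+r+1})u_j$ in (7), use convexity, and multiply by $n_{j+1}$. Since $n_{j+1}(1-\delta_j)^2\le j(j+1)$,

$$n_{j+1}H(u_{j+1})+\frac{n_{j+1}}2\|v_{j+1}\|^2+2(j+r)\langle v_{j+1},u_j\rangle\le n_jH(u_j)+\frac{j(j+1)}2\|v_j\|^2+2j\langle v_j,u_j\rangle.$$

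The inner product term on the left equals

$$2(j+1)\langle v_{j+1},u_{j+1}\rangle+(r-1)\big(\|u_{j+1}\|^2-\|u_j\|^2\big)-(2j+r+1)\|v_{j+1}\|^2.$$

Also $n_{j+1}-2(2j+r+1)\ge(j+1)(j+2)$. It follows that

$$W_j=n_jH(u_j)+\frac{j(j+1)}2\|v_j\|^2+2j\langle v_j,u_j\rangle+(r-1)\|u_j\|^2$$

is nonincreasing. By (7), $2H(u_1)\le\|x\|^2-\|u_1\|^2$. As $r\ge5$,

$$\begin{aligned}W_1&=r(r+1)H(u_1)+\|2u_1-x\|^2+(r-2)\|u_1\|^2\\&\le r(r+1)H(u_1)+(r+6)\|u_1\|^2+2\|x\|^2\le r^2\|x\|^2.\end{aligned}$$

Completing the square in $W_j$ now gives $n_jH(u_j)+\|u_j\|^2\le r^2\|x\|^2$. This proves the first claim. For the second, insert $H(u_j)\ge-\|\nabla H(0)\|\|u_j\|$ and solve the quadratic inequality.

(c) Put the minimizer at $0$. For $i\le j$ let $a_i=\nu(i+r)/(2r)$, so that $a_i\le\delta_i/8$. Define $e_0=0$ and $e_{i+1}=u_{i+1}-(1-a_i)u_i$. For $i\ge1$ we have $e_i=(1-a_{i-1})v_i+a_{i-1}u_i$. Thus, for $0\le i<j$,

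$$\hat u_i-(1-a_i)u_i=\tau e_i+bu_i,\qquad\tau=\frac{1-\delta_i}{1-a_{i-1}},\quad b=a_i-\tau a_{i-1}.$$

Here $0\le\tau\le1-\delta_i+a_i\le1$, and

$$0\le b\le a_i-(1-\delta_i)a_{i-1}=\frac\nu{2r}\Big(r+\frac i{i+r}\Big)\le\frac{3\nu}5.$$

Therefore $\tau^2+b^2/(\nu a_i)\le1-\delta_i+a_i+\frac34\delta_i\le1-a_i$. By Cauchy-Schwarz,

$$\|\tau e_i+bu_i\|^2\le(1-a_i)\big(\|e_i\|^2+\nu a_i\|u_i\|^2\big).$$

For $w=(1-a_i)u_i$, strong convexity gives $H(w)\le(1-a_i)\big(H(u_i)-\frac{\nu a_i}2\|u_i\|^2\big)$. Substituting both bounds in (7),

$$H(u_{i+1})+\tfrac12\|e_{i+1}\|^2\le(1-a_i)\big(H(u_i)+\tfrac12\|e_i\|^2\big).$$

The claim follows from $\sum_{0\le i<j}a_i\ge\nu j^2/(4r)$. □

**Lemma 2.** *For smooth $g$, the coefficient of $\eta^m$ in $u_j$, $j\ge0$, is a polynomial $q_m(j)$ of degree at most $2m$. It satisfies $q_m(-r)=q_m(-r-1)$.*

*Proof.* (Lemma 2) With $G_j=\frac\eta{2L}g(\hat u_j)$, recursion (5) reads

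$$(\mathcal Du)_j:=(j+r)(u_{j+1}-u_j)-j(u_j-u_{j-1})=(j+r)G_j. \tag{8}$$

The operator $\mathcal D$ sends $j^n$ to $n(n+r-1)j^{n-1}$ plus lower terms. So it maps the polynomials of degree at most $n$ that vanish at $0$ bijectively onto those of degree at most $n-1$. Moreover, a sequence is determined by its value at $0$ and its image under $\mathcal D$.

We prove the degree bound for $u_j$ and $\hat u_j$ together, by induction on $m$. It is clear for $m=0$. If it holds below $m$, Taylor's formula shows that the coefficient of $\eta^m$ in $G_j$ is a polynomial of degree at most $2m-2$. Then (8) gives the bound for $u_j$, and $\hat u_j=u_{j+1}-G_j$ gives it for $\hat u_j$.

At each order, (8) is now an identity between polynomials. Evaluating it at $j=-r$ proves the last claim. □

**Lemma 3.** *There is an absolute constant $A\ge24$ such that, whenever $L\ge A^2r$, some probability weights $w_j$ on the integers of $J=[\sigma/A,A\sigma]$ give $B$ the stability polynomial $e^{-z/2}+O(z^{p+1})$.*

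*Proof.* (Lemma 3) We first find weights on all nonnegative integers, and then move the mass outside $J$ into $J$.

*Step 1: an exact expansion.* Let $P_j$ be the stability polynomial of $u_j$, and let $\zeta=1-z/(2L)$. Then $P_0=1$ and

$$(j+r)P_{j+1}=\zeta\big((2j+r)P_j-jP_{j-1}\big).$$

Write $(a)_n=a(a+1)\cdots(a+n-1)$. We claim that

$$\zeta^n=\sum_j\pi_{n,j}P_j,\qquad\pi_{n,j}=\frac{(2n-j-1)!\,(r)_j}{2^{2n-j}(n-j)!\,(j-1)!\,(r/2)_n}\quad(1\le j\le n), \tag{9}$$

with $\pi_{0,0}=1$ and all other entries zero. This is clear for $n=0,1$. By the recurrence, the induction step reduces to

$$\frac{2j+r}{j+r}\pi_{n+1,j+1}-\frac{j+1}{j+r+1}\pi_{n+1,j+2}=\pi_{n,j}\qquad(0\le j\le n).$$

The left side is

$$\frac{\pi_{n+1,j+1}}{j+r}\Big(2j+r-\frac{2(n-j)(j+r)}{2n-j}\Big)=\frac{\pi_{n+1,j+1}}{j+r}\cdot\frac{j(2n+r)}{2n-j}=\pi_{n,j},$$

which proves (9). Setting $z=0$ shows $\sum_j\pi_{n,j}=1$, for every value of $r$.

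Let $N$ be Poisson with mean $L$. Given $N=n$, let $X$ have law $\pi_{n,\cdot}$. Then, coefficient by coefficient,

$$\mathbb E P_X=\mathbb E\zeta^N=e^{-z/2}.$$

By Lemma 2, it suffices to find probability weights on $J$ with the same first $2p$ moments as $X$.

*Step 2: the upper tail.* Use $\sum_j\pi_{n,j}=1$ with $3r$ in place of $r$, together with $(3r)_j/(r)_j=(j+r)_{2r}/(r)_{2r}$. This gives

$$\mathbb E[(X+r)_{2r}\mid N=n]=(r)_{2r}\frac{(3r/2)_n}{(r/2)_n}=4^r\Big(\frac{r+1}2\Big)_r\Big(n+\frac r2\Big)_r\le(6r)^r(n+2r)^r.$$

The identity $\mathbb EN^m=L\,\mathbb E(N+1)^{m-1}$ and Minkowski's inequality give $(\mathbb EN^m)^{1/m}\le L+m$ by induction. Hence

$$\mathbb EX^{2r}\le\big(6r(L+3r)\big)^r\le(3\sigma)^{2r}. \tag{10}$$

*Step 3: the bulk and the lower tail.* Let $n\ge L/2$ and $1\le j\le6\sigma$, so that $j\le n/2$. Writing $\pi_{n,j}=(j)_rb_{n,j}$, we have

$$\frac{b_{n,j+1}}{b_{n,j}}=1-\frac{j-1}{2n-j-1}\in[e^{-2j/n},1].$$

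Thus $1\ge b_{n,j}/b_{n,1}\ge e^{-j^2/n}\ge e^{-72r}$. Averaging over $n$, there is a number $b>0$ such that

$$e^{-72r}b\,(j)_r\le\mathbb P(X=j,\ N\ge L/2)\le b\,(j)_r\qquad(0\le j\le6\sigma).$$

Chernoff's bound gives $\mathbb P(N<L/2)\le e^{-L/8}$, and (10) gives $\mathbb P(X>6\sigma)\le4^{-r}$. So the displayed probabilities sum to at least $1/2$, and $6\sigma b(7\sigma)^r\ge1/2$. Summing their lower bounds over $[\sigma,6\sigma]$ gives $b\sigma^{r+1}\le e^{72r}$. Since $r\le\sigma/A$, we conclude that

$$\mathbb P(X=j)\ge\frac{e^{-75r}}\sigma\quad(\sigma\le j\le6\sigma),\qquad\mathbb P\Big(X<\frac\sigma A\Big)\le e^{-A^2r/8}+\Big(\frac{2e^{72}}A\Big)^r. \tag{11}$$

*Step 4: moving the tails.* Let $m=\lceil\sigma/p\rceil$. Choose a set $I$ of $(2p+1)m\le4\sigma$ consecutive integers in $[\sigma,6\sigma]$. Each residue class modulo $m$ meets $I$ in $2p+1$ points. For $i\in I$, let $\ell_i$ be the Lagrange polynomial of the node $i$ within its class. Every polynomial $q$ of degree at most $2p$ then satisfies $q=\frac1m\sum_{i\in I}q(i)\ell_i$.

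Set $\ell_i=0$ for $i\notin I$, and define

$$w_i=\mathbb P(X=i)+\frac1m\mathbb E\big[\ell_i(X)\mathbf 1_{X\notin J}\big]\qquad(i\in J).$$

Then $\sum_iw_iq(i)=\mathbb Eq(X)$ for all such $q$, including $q=1$.

It remains to check that $w_i\ge0$ for $i\in I$. For $j\ge0$,

$$|\ell_i(j)|\le\frac{\max\{j,6\sigma\}^{2p}}{m^{2p}(p!)^2}\le\big(e\max\{j/\sigma,6\}\big)^r.$$

By (10) and (11),

$$\mathbb E\big[|\ell_i(X)|\mathbf 1_{X\notin J}\big]\le\big(6e^{1-A^2/8}\big)^r+\Big(\frac{12e^{73}}A\Big)^r+\Big(\frac{9e}A\Big)^r\le e^{-76r}$$

for a sufficiently large absolute constant $A$. Since $1/m\le e^r/\sigma$, the first bound in (11) gives $w_i\ge0$. □

**Lemma 4.** *Put $d(x,y)=\|x-y\|+L\|\nabla H(y)\|$. There is a method $Z$, with at most $4p^3+10\sqrt L$ stages and size $O_r(1)$, such that $B^2\circ Z$ has order $p$ and, for all $H,x,y$,*

$$\|Z(x)-x\|\le\frac{d(x,y)}{5(1+2A^2r)}.$$

*Proof.* (Lemma 4) Call a method $\Phi$ *tame* if its size is $O_r(1)$ and $d(\Phi(x),y)\le O_r(1)\,d(x,y)$ for all $H,x,y$. A composition of $O_r(1)$ tame methods is tame. So is an affine combination whose coefficients have absolute sum $O_r(1)$. By Lemma 1(b), the methods $u_j$ with $j\le A\sigma$ are tame, uniformly in $j$.

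*Step 1: short tame substitutes for $B$ and for Euler's step.* Let $h=\lceil\sqrt L/p^4\rceil$. Let $\ell_0,\dots,\ell_{2p}$ be the Lagrange basis for the nodes $0,h,\dots,2ph$, which lie in $[0,A\sigma]$. Define

$$\tilde B=\sum_{i=0}^{2p}\Big(\sum_jw_j\ell_i(j)\Big)u_{ih}.$$

By Lemma 2, $\tilde B\equiv B$. The coefficients are $O_r(1)$ because $A\sigma/h=O_r(1)$, so $\tilde B$ is tame. It has at most $2p+2\sqrt L/p^3$ stages.

If $h=1$, let $S(x)=x+\eta g(x)$, which is tame because $L\le p^8$. If $h\ge2$, let

$$S(x)=x+2L\sum_{i=0}^{2p}\big[\ell_i(1)-\ell_i(0)-\ell_i(-r)+\ell_i(-r-1)\big]u_{ih}.$$

The two assertions of Lemma 2 give $S(x)\equiv x+2L(u_1-u_0)=x+\eta g(x)$. The brackets sum to zero, and each has absolute value at most

$$(r+2)\max_{[-r-1,1]}|\ell_i''|=O_r(h^{-2})=O_r(1/L).$$

So $S$ is tame. In both cases it has at most $1+4\sqrt L/p^3$ stages.

*Step 2: a tame corrector.* In the extrapolation method $\Psi$, replace every evaluation $\eta g(w)$ by $S(w)-w$. The resulting method is tame and has order $p$. Follow it by the right side of (3), taken with $\Phi=\tilde B$ and $n=-2$. We obtain a tame method $Q$, with at most $3p^2+6\sqrt L/p$ stages, such that

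$$Q\equiv B^{-2}\circ\varphi.$$

By Lemma 3, the stability polynomial of $Q$ is $1+O(z^{p+1})$. Through order $p$, the expansion of $Q(x)-x$ therefore contains only trees with at least two leaves.

*Step 3: making the corrector small.* For $\lambda\ge1$, let $Q_\lambda(x)$ be the result of running $Q$ from $x$ with every evaluation $\eta g(w)$ replaced by

$$\eta g(w)+(\lambda-1)\big(S(x)-x\big).$$

This is again a method. Up to $O(\eta^{p+1})$, it is $Q$ applied to the field $g(\cdot)+(\lambda-1)g(x)$. That field has the same derivatives as $g$ and takes the value $\lambda g(x)$ at $x$. A tree with $l$ leaves is thus multiplied by $\lambda^l$, and

$$Q_\lambda(x)-x\equiv\lambda^2U(\lambda),$$

where $U$ is a polynomial of degree less than $p$ with coefficients depending on $x$ and $\eta$.

The actual displacement grows at most linearly in $\lambda$. Indeed, $Q_\lambda(x)$ is $Q$ applied to the convex $1$-smooth function $H-\frac{\lambda-1}{2L}\langle S(x)-x,\cdot\rangle$. Since $Q$ and $S$ are tame,

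$$\|Q_\lambda(x)-x\|\le O_r(1)\,\lambda\,d(x,y). \tag{12}$$

Let $\chi_1,\dots,\chi_p$ be the Lagrange basis for the nodes $1,\dots,p$. For $\Lambda\ge1$ define

$$Z(x)=x+\sum_{i=1}^p\frac{\chi_i(1/\Lambda)}{(i\Lambda)^2}\big(Q_{i\Lambda}(x)-x\big).$$

Interpolation gives $Z(x)\equiv x+U(1)\equiv Q(x)$, so $B^2\circ Z\equiv\varphi$. By (12), $\|Z(x)-x\|\le O_r(1)\,d(x,y)/\Lambda$.

A choice of $\Lambda$ depending only on $r$ gives the required inequality and keeps the size $O_r(1)$. The $p$ runs of $Q$ and one run of $S$ use at most $4p^3+10\sqrt L$ stages. □

*Proof.* (Theorem 1) Take $C=6A^2$ and $c=1/(64A^4)$. Then $L\ge A^2r$ and $\sigma=s/(6A)$. The scheme has at most $2A\sigma+10\sqrt L+4p^3\le s$ stages. Lemma 4 gives its order. It also gives the bound on the size, since $B$ has size at most $A^2r$.

Let $H=\frac\eta{2L}(f-f(x^*))$. It is $1$-smooth because $\eta\beta\le2L$. Put $t=2A^2r/L$. Given $x$, let $y$ minimize $H+\frac t2\|\cdot-x\|^2$. Then $\nabla H(y)=t(x-y)$, so $d(x,y)=(1+2A^2r)\|x-y\|$. Lemma 4 gives $\|Z(x)-y\|\le\frac65\|x-y\|$.

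All indices in $B$ are at least $\sigma/A$. Jensen's inequality and Lemma 1(b) therefore give

$$H(B(Z(x)))\le H(y)+\frac t2\|Z(x)-y\|^2\le H(y)+\frac{3t}4\|x-y\|^2\le H(x)-\frac t4\|x-y\|^2, \tag{13}$$

where the last step is convexity at $y$.

For the second application of $B$, set

$$\nu=\min\Big\{\frac{\alpha\eta}{2L},\ \frac r{16A^2L}\Big\}.$$

Then $H$ is $\nu$-strongly convex. For $j\in J$ we have $j+r\le2A\sigma$, so $\nu\le\delta_j^2/4$. We also have

$$\frac{\nu j^2}{4r}\ge\frac{\nu L}{4A^2}\ge c\min\{\alpha\eta,r\}.$$

Lemma 1(c), Jensen's inequality and (13) now give $H(x_{k+1})\le e^{-c\min\{\alpha\eta,r\}}H(x_k)$. □

*Proof.* (Corollary 1) The upper bound is Proposition 1. For the lower bound, take $C'=12C$,

$$r=\max\Big\{5p,\Big\lfloor\frac s{2C\sqrt\kappa}\Big\rfloor\Big\},\qquad\eta=\frac{cs^2}{r\beta}.$$

Then $s\ge C(p^3+r)$, and $r$ is within absolute factors of $\max\{p,s/\sqrt\kappa\}$. Hence both $r$ and $\alpha\eta=cs^2/(r\kappa)$ are at least an absolute constant times $\min\{s^2/(p\kappa),s/\sqrt\kappa\}$. Apply Theorem 1 and the bound $f(x_0)-f(x^*)\le\frac\beta2\|x_0-x^*\|^2$. □

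### 4.2 Convex

**Theorem 2.** *Let $f$ be convex and $\beta$-smooth with minimizer $x^*$, and suppose $\|x-x^*\|\le D$ whenever $f(x)\le f(x_0)$. With the method and step sizes of Theorem 1,*

$$f(x_k)-f(x^*)\le\frac{20A^2rD^2}{\eta k}\qquad(k\ge1).$$

*Proof.* Inequality (13) did not use strong convexity. By Lemma 1(a) its bounds apply to $H(x_{k+1})$, so all iterates lie in the initial sublevel set.

Take $x=x_k$ in (13) and put $\rho=\|x_k-y\|$. By convexity,

$$0\le H(y)\le t\langle x_k-y,y-x^*\rangle\le t(\rho D-\rho^2).$$

Thus $\rho\le D$, and (13) gives

$$H(x_{k+1})\le t\rho D,\qquad H(x_k)-H(x_{k+1})\ge t\rho^2/4.$$

The numbers $\epsilon_k=H(x_k)/(4tD^2)$ therefore satisfy $\epsilon_{k+1}\le1/4$ and $\epsilon_k\ge\epsilon_{k+1}+\epsilon_{k+1}^2$. While they are positive, $1/\epsilon_{k+1}-1/\epsilon_k\ge4/5$. Hence $H(x_k)\le5tD^2/k$, which is the claim. □

## 5 RKp ITEM

If stages are plentiful and no bound on the size is required, a simpler construction gives the exact constant. Let $\kappa>1$, $q=1/\kappa$, $a_0=0$ and

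$$a_{N+1}=\frac{\sqrt{1+a_N^2}+\sqrt{1+qa_N^2}}{1-q}.$$

We use two published results.

- ITEM is a first-order algorithm with fixed coefficients. After $N$ gradient evaluations, its output $z_N$ satisfies $\|z_N-x^*\|^2\le\|x_0-x^*\|^2/(1+qa_N^2)$ [8, Theorem 3].
- For every deterministic first-order algorithm with $N$ evaluations, the reverse inequality holds on some $\beta$-smooth, $\alpha$-strongly convex function with $x_0\ne x^*$, in sufficiently high dimension ([9, Corollary 4], in the form given in [8, Section 2.3]).

Choose $\eta$ so small that $\|\Psi(x)-x^*\|\le2\|x-x^*\|$ on the whole class. This is possible because $g$ is $\beta$-Lipschitz. Let $N_0=\lceil\sqrt\kappa\rceil$, and let $t\ge2$ and $n\ge1$ be integers. Let $M$ be the method that, at this $\eta$, performs $tN_0$ iterations of ITEM. The RKp-ITEM scheme is

$$x_{k+1}=\sum_{i=0}^p\ell_i(0)\,M^{n+i}(\Psi(x_k)), \tag{14}$$

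where $\ell_0,\dots,\ell_p$ is the Lagrange basis for the nodes $n,\dots,n+p$. By (3), $\sum_i\ell_i(0)M^{n+i}\equiv\mathrm{id}$, so the scheme has order $p$.

### 5.1 Strongly Convex

**Theorem 3.** *As $s/(p^2+p\sqrt\kappa)\to\infty$, uniformly in $p\ge1$ and $\kappa>1$,*

$$\Gamma(s,p,\kappa)=(1-o(1))\,2s\log\frac1{1-1/\sqrt\kappa}.$$

*Proof.* Put $\omega=-\log(1-\sqrt q)$. The recursion gives $a_{N+1}\ge a_N+1$, $a_{N+1}\ge e^\omega a_N$ and $a_{N+1}/a_N\to e^\omega$.

If (2) holds, the oracle bound with $N=ks$ gives $\alpha/(1+qa_{ks}^2)\le\beta e^{-\gamma k}$ for every $k$. Letting $k\to\infty$ shows $\Gamma\le2\omega s$.

Conversely, $\sqrt q\,a_{N_0}\ge1$, so $M$ multiplies the distance to $x^*$ by at most $e^{-\omega(t-1)N_0}$. Also $|\ell_i(0)|\le\binom{n+p}p\binom pi$. One step of (14) therefore multiplies this distance by at most

$$2^{p+1}\binom{n+p}pe^{-\omega n(t-1)N_0}\le4^{n+p}e^{-\omega n(t-1)N_0}.$$

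Choose $n+p=\lfloor(s-p^2)/(tN_0)\rfloor$, so that there are at most $s$ stages. Since $\omega N_0\ge1$, we have $n+p\le\omega s/t$. For fixed $t$, $ntN_0/s\to1$ uniformly in the stated limit. Thus

$$\liminf\frac\Gamma{2\omega s}\ge1-\frac{1+\log4}t.$$

Now let $t\to\infty$. □

## 6 Conclusion

Explicit Runge-Kutta discretizations of the gradient flow reach the accelerated rate at every order, on all smooth strongly convex functions. Requiring order $p$ costs a factor $p$ in the exponent when $s\lesssim\sqrt\kappa$, and only a constant factor when $s\gtrsim p\sqrt\kappa$.

These are complexity results for constant step sizes. The absolute constants in Theorem 1 are very large as proved, and the error constants, although independent of $s$, grow with $r$. The range $s<Cp^3$ is not covered. Nor do we decide whether the particular Chebyshev method of [4] accelerates on all strongly convex functions.
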